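# A short proof of the optimality of Gaussian attacks on the control channel of linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Russo and Proutiere on stealthy attacks against linear dynamical systems. It gives the best Gaussian attack through a Riccati recursion, and states that this attack strictly beats every deterministic one when a penalty parameter is below a threshold. We prove it from one completed square and the nonnegativity of the Kullback–Leibler divergence. Up to a constant, the cost of any attack is its divergence from a Gaussian target, which a randomized attack can match and a deterministic attack cannot. The argument also gives optimality among all attacks. We correct three points in the original statement, and show that the threshold is sharp.

## 1 Introduction

An adversary who tampers with the input of a controlled system also changes the law of the states that the victim observes. The rate at which the log-likelihood ratio then grows determines how quickly the change can be detected [1]. Russo and Proutiere [2] use this rate to trade detectability against damage. Their main result, [2, Theorem 1], solves the trade-off for linear systems over two classes of attacks, deterministic and Gaussian, and shows that the second class does strictly better.

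The original proof solves one dynamic program for each class. It finds the Gaussian covariance from a matrix first-order condition, and compares the two values through a trace and log-determinant estimate. A separate five-step discussion gives the range of the penalty. The problem over general distributions is left unsolved.

We replace the two dynamic programs by one identity, valid for every attack:

$$
\text{cost}=\text{constant}+\text{divergence from a Gaussian target}.
$$

The target has a larger covariance than the process noise. A randomized attack reaches it by supplying the missing noise, while a deterministic attack can only match its mean. This yields both optimizers and the strict inequality. The completed square behind the identity also gives the range of the penalty. The proof needs no Bellman equation, matrix derivative or determinant inequality, and it never evaluates a divergence between Gaussians with different covariances.

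*Structure of the paper.* Section 2 reviews earlier work and fixes notation. Section 3 states the results, and Section 4 gives examples. The complete proof of the theorem is in Appendices A.1–A.3. Appendix A.4 proves sharpness, which the theorem does not need.

## 2 Related work and preliminaries

**Stealthy attacks on linear systems.** Bai, Pasqualetti and Gupta [3] measure stealthiness by a divergence rate and bound the damage to a Kalman filter. Zhang and Venkitasubramaniam [4] trade divergence against quadratic cost for attacks on the control signal, and find Gaussian attacks to be optimal in their model. We know of no proof of [2, Theorem 1] other than the original one.

**Control with a relative entropy cost.** The ingredients of our proof are classical. Completing the square along a Riccati recursion is a textbook method [5], and the recursion below is that of Jacobson's risk-sensitive problem [6]. In robust control and filtering, the worst perturbation of a Gaussian shock is known to shift its mean and enlarge its covariance; see Hansen and Sargent [7] and Levy and Nikoukhah [8]. This is the idea behind our target. Writing a suboptimality gap as a sum of divergences is standard in entropy-regularized control, for example in [9, Appendix B.2]. Our treatment of the penalty uses the usual comparison argument for Riccati equations, and Proposition 3 is a form of the bounded real lemma [10].

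The closest derivations are in Kullback–Leibler control [11]. Ito and Kashima [12, Theorem 5.1] solve a linear quadratic version through a Bellman equation and Gaussian integrals, and Joshi et al. [13, Proposition 4.1] allow a general input matrix. Their state costs are nonnegative, so no threshold arises, and their control replaces the noise instead of being added to it. Our contribution is to obtain the whole of [2, Theorem 1], including the deterministic comparison and the threshold, from a single identity. None of the results above is used in the proof.

**Notation.** For a symmetric matrix $M$ we write $|x|_M^2=x^\top Mx$, and $|x|$ is the Euclidean norm. For densities $q,q'$ we write $\mathrm{KL}(q,q')=\int q\ln(q/q')$. Gibbs' inequality states that $\mathrm{KL}(q,q')\ge0$, with equality only if $q=q'$ almost everywhere.

## 3 Optimal attacks on linear dynamical systems

We first describe the problem. We then express the cost of an attack as a divergence, and deduce the optimal attacks.

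### 3.1 The attack problem

**Problem description.** With the victim's linear feedback absorbed into the dynamics, the system is

$$
x_{t+1}=Lx_t+B\bar u_t+w_t,\qquad x_0=0 .
$$

The matrix $L$ has spectral radius less than one, and $B\in\mathbb R^{n\times m}$ has full column rank. The noise $w_t\sim\mathcal N(0,\Sigma)$, with $\Sigma\succ0$, is independent of the past and of $\bar u_t$.

An *attack* draws $\bar u_t$ from a distribution that may depend on $\mathcal F_t=\sigma(x_0,\dots,x_t)$. We assume $\mathbb E|\bar u_t|^2<\infty$, so that the cost is never of the form $\infty-\infty$. Let $z_t$ be the log-likelihood ratio of $x_{t+1}$ given $\mathcal F_t$, with the attack against without it. For a horizon $T\ge1$ and a penalty $\beta>0$, the adversary minimizes

$$
J=\frac1T\,\mathbb E\Big[\sum_{t=0}^{T-1}z_t-\beta\sum_{t=1}^{T}|x_t|^2\Big].
$$

Let $J_d^\star$ be the infimum over attacks in which $\bar u_t$ is a function of $x_t$. Let $J_g^\star$ be the infimum over attacks in which $\bar u_t$ is conditionally Gaussian.

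**The Riccati recursion.** Put $H=B^\top\Sigma^{-1}B\succ0$. For symmetric $P$ define

$$
G(P)=\tfrac12H-\beta B^\top PB,\qquad K(P)=G(P)^{-1}B^\top PL,
$$

$$
\mathcal R(P)=I+L^\top PL+\beta K(P)^\top G(P)K(P),
$$

the last two when $G(P)$ is invertible. Set

$$
P_T=I,\qquad P_t=\mathcal R(P_{t+1}),\qquad G_t=G(P_{t+1}),\qquad K_t=K(P_{t+1}).
$$

The stationary solution is $\bar P=\lim_k\mathcal R^k(I)$, when this limit exists, and $\bar K=K(\bar P)$. Call $\beta$ *regular* if $\bar P$ exists and $G(\bar P)\succ0$. With $\inf\emptyset=\infty$, define

$$
\beta_0=\inf\{\beta>0:\beta\text{ is not regular}\},\qquad
\beta_1=\inf\{\beta>0:\tfrac\beta2\bar K^\top H\bar K-I\succ0\},
$$

and $\beta^\star=\min(\beta_0,\beta_1)$.

**Differences from the original statement.** We depart from [2] in three places. Section 4.1 shows that the statement is false without each correction.

1. The sum of the $z_t$ starts at $t=0$. In [2] it starts at $t=1$, although $\bar u_0$ is a decision variable.
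2. The value $\beta_0$ is where positive definiteness is lost. The formula printed in [2] asks for negative definiteness.
3. The formulas of [2] are recovered exactly when $B$ is square. When $m<n$ they must be replaced by the ones given here.

### 3.2 The cost of an attack as a divergence

**Completing the square.** The algebra of the proof is contained in the following lemma.

**Lemma 1.** *If $G(P)$ is invertible, then for all $x\in\mathbb R^n$ and $v\in\mathbb R^m$,*

$$
\tfrac12|v|_H^2-|v-\beta K(P)x|_{G(P)}^2=\beta\big(|x|^2+|Lx+Bv|_P^2-|x|_{\mathcal R(P)}^2\big).\tag{1}
$$

Up to a constant, the left side is the log-ratio of two Gaussian densities in $v$. The right side is the state reward plus a term that telescopes along a trajectory.

**The Gaussian target.** Split the noise into a part that enters like an input and a remainder:

$$
\xi_t=H^{-1}B^\top\Sigma^{-1}w_t\sim\mathcal N(0,H^{-1}),\qquad e_t=w_t-B\xi_t .
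$$

If $B$ is square, then $e_t=0$. Let $q_t$ be the conditional density, given $\mathcal F_t$, of the *effective input* $v_t=\bar u_t+\xi_t$. The target $q_t^\star$ is the density of $\mathcal N(\beta K_tx_t,(2G_t)^{-1})$.

**Proposition 1.** *Suppose that $G_t\succ0$ for $0\le t<T$. Then every attack satisfies*

$$
TJ=\sum_{t=0}^{T-1}c_t+\sum_{t=0}^{T-1}\mathbb E\,\mathrm{KL}(q_t,q_t^\star),\tag{2}
$$

*where the constants $c_t=\frac12\ln\det(2G_tH^{-1})-\beta\,\mathbb E|e_t|_{P_{t+1}}^2$ are finite and do not depend on the attack.*

### 3.3 Optimal attacks and the range of the penalty

The hypothesis of Proposition 1 holds below the threshold.

**Proposition 2.** *We have $\beta^\star>0$. If $0<\beta<\beta_0$, then $P_{t+1}\succeq I$ and $G_t\succ0$ for all $0\le t<T$ and every horizon $T$.*

Minimizing the divergences in (2) now gives the theorem.

**Theorem 1** (Russo and Proutiere [2], corrected and strengthened). *The threshold $\beta^\star=\min(\beta_0,\beta_1)$ is positive. For every $\beta\in(0,\beta_0)$, hence for every $\beta\in(0,\beta^\star)$, and for every $T\ge1$, the following hold.*

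*(i) The Gaussian attack $\bar u_t\sim\mathcal N(\theta_t,V_t)$ with*

$$
\theta_t=\beta K_tx_t,\qquad V_t=(2G_t)^{-1}-H^{-1}\succ0
$$

*is the unique minimizer of $J$ among all attacks.*

*(ii) The optimal deterministic attack is $\bar u_t=\theta_t$. Both values are finite, and $J_g^\star<J_d^\star$.*

*(iii) Let $B$ be square and $F_t=\frac12\Sigma^{-1}-\beta P_{t+1}$. Then*

$$
\theta_t=\beta B^{-1}F_t^{-1}P_{t+1}Lx_t,\qquad V_t=\beta B^{-1}F_t^{-1}P_{t+1}\Sigma B^{-\top},
$$

$$
P_t=I+L^\top P_{t+1}(I-2\beta\Sigma P_{t+1})^{-1}L .
$$

*Moreover, with $\bar F=\frac12\Sigma^{-1}-\beta\bar P$, we have $\bar K=B^{-1}\bar F^{-1}\bar PL$, and $G(\bar P)\succ0$ is equivalent to $\bar F\succ0$.*

**The exact threshold.** Let $\gamma$ be the least constant such that

$$
\sum_{t=1}^T|x_t|^2\le\gamma^2\sum_{t=0}^{T-1}|v_t|_H^2
$$

for every $T$ and every noiseless path $x_{t+1}=Lx_t+Bv_t$ with $x_0=0$. It is positive because $B\ne0$, and finite because $\sum_k\|L^k\|<\infty$. By the standard Parseval formula for the gain of a stable system, $\gamma=\max_{|z|=1}\|(zI-L)^{-1}BH^{-1/2}\|_2$.

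**Proposition 3.** *We have $\beta^\star=\beta_0=1/(2\gamma^2)$. If $\beta>\beta^\star$, then $J_d^\star=J_g^\star=-\infty$ for all large $T$.*

The recursion printed in [2] does not involve $B$, and is ours for $B=I$. Since $|v|_H=|Bv|_{\Sigma^{-1}}$, the gain $\gamma$ is largest for $B=I$. So when $m<n$, Theorem 1 still covers the whole interval of penalties obtained from the printed recursion, with correction 2.

## 4 Examples and numerical results

### 4.1 Why the corrections are needed

**The first round.** If $z_0$ is left out of the cost, take $\bar u_0=\lambda a$ with $a\ne0$, and $\bar u_t=0$ afterwards. The cost tends to $-\infty$ as $\lambda\to\infty$, for every $\beta>0$. One could instead leave out $z_0$ and impose $\bar u_0=0$. The term $t=0$ in (2) is then the same for all attacks, and the proof of Theorem 1 applies to the remaining rounds when $T\ge2$.

**The definition of $\beta_0$.** Let $L=0$, $B=I_2$ and $\Sigma=\operatorname{diag}(1,2)$. Then $\bar P=I$ and $\bar K=0$. The printed condition $\frac12\Sigma^{-1}-\beta\bar P\prec0$ gives the threshold $1/2$. However, using $\bar u_t=(0,\lambda)^\top$ in one round changes $TJ$ by $\lambda^2(\frac14-\beta)$. The cost is therefore unbounded below as soon as $\beta>1/4$, which is the threshold given by our definition.

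**A non-square input matrix.** Keep $L$ and $\Sigma$, and take $B=(1,1)^\top$ and $\beta=1/8$. Then $H=3/2$ and $G_t=1/2$, so the unique optimal variance is $V_t=1/3$. The formula $\beta B^+F_t^{-1}P_{t+1}\Sigma(B^+)^\top$ of [2], where $B^+$ is the pseudoinverse, gives $7/12$.

### 4.2 The two-dimensional system of Russo and Proutiere

The example in [2, Section 4.2] has an invertible $B$ and

$$
L=\begin{bmatrix}0.035&0.045\\0.075&0.1\end{bmatrix}.
$$

Take $\Sigma=I$, so that $BH^{-1/2}$ is orthogonal. Since $L$ has nonnegative entries, the Neumann series shows that $\|(zI-L)^{-1}\|_2$ is largest on the unit circle at $z=1$. Proposition 3 gives

$$
\beta^\star=\tfrac12\sigma_{\min}(I-L)^2\approx0.3736,
$$

in agreement with the value $0.373$ reported there.

## 5 Conclusions

One completed square turns the cost of an attack into a divergence from a Gaussian target. The optimal attack, the advantage of randomization and the admissible penalties all follow from it. The argument works because the target covariance exceeds that of the noise, so an additive attack can realize it. It would be interesting to know for which non-Gaussian noise laws the corresponding target can still be reached by adding independent noise.

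## Appendix

### A.1 The cost identity

*Proof of Lemma 1.* Write $G=G(P)$ and $K=K(P)$, so that $B^\top PL=GK$. Then

$$
\tfrac12|v|_H^2-\beta|Lx+Bv|_P^2=|v|_G^2-2\beta v^\top GKx-\beta|Lx|_P^2
=|v-\beta Kx|_G^2-\beta|x|^2_{\mathcal R(P)-I},
$$

which rearranges to (1). ∎

*Proof of Proposition 1.* The vectors $e_t$ and $\xi_t$ are jointly Gaussian, and $\mathbb E[e_t\xi_t^\top]=BH^{-1}-BH^{-1}=0$. Hence $e_t$ is independent of $(\mathcal F_t,v_t)$, and its law does not depend on the attack. The pair $(v_t,e_t)$ gives the coordinates of

$$
x_{t+1}-Lx_t=Bv_t+e_t
$$

in the direct sum $\mathbb R^n=\operatorname{im}B\oplus\ker(B^\top\Sigma^{-1})$. The law of $e_t$ therefore cancels from the likelihood ratio. If $p$ is the density of $\mathcal N(0,H^{-1})$, then

$$
z_t=\ln\frac{q_t(v_t)}{p(v_t)}=\ln\frac{q_t(v_t)}{q_t^\star(v_t)}+\ln\frac{q_t^\star(v_t)}{p(v_t)} .
$$

The first term has expectation $\mathbb E\,\mathrm{KL}(q_t,q_t^\star)$. The second is $\frac12\ln\det(2G_tH^{-1})$ plus the left side of (1), taken at $P=P_{t+1}$, $x=x_t$ and $v=v_t$. Since $e_t$ is centered and independent of $(x_t,v_t)$,

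$$
\mathbb E|Lx_t+Bv_t|^2_{P_{t+1}}=\mathbb E|x_{t+1}|^2_{P_{t+1}}-\mathbb E|e_t|^2_{P_{t+1}} .
$$

So (1) gives

$$
\mathbb E\big[z_t-\beta|x_t|^2\big]=c_t+\mathbb E\,\mathrm{KL}(q_t,q_t^\star)+\beta\,\mathbb E\big[|x_{t+1}|^2_{P_{t+1}}-|x_t|^2_{P_t}\big].
$$

Summing over $0\le t<T$, with $x_0=0$ and $P_T=I$, yields (2). ∎

### A.2 The range of the penalty

*Proof of Proposition 2.* When $G(P)\succ0$, Lemma 1 gives

$$
|x|^2_{\mathcal R(P)}=|x|^2+\max_v\Big\{|Lx+Bv|_P^2-\tfrac1{2\beta}|v|_H^2\Big\}.
$$

On such matrices, $\mathcal R$ is therefore order preserving and $\mathcal R(P)\succeq I+L^\top PL$. Suppose that some $X$ satisfies

$$
X\succeq I,\qquad G(X)\succ0,\qquad \mathcal R(X)\preceq X.\tag{3}
$$

Every $P\preceq X$ has $G(P)\succeq G(X)\succ0$, so induction gives

$$
I\preceq\mathcal R(I)\preceq\mathcal R^2(I)\preceq\dots\preceq X .
$$

Thus (3) implies that $P_{t+1}\succeq I$ and $G_t\succ0$ for every horizon. It also implies that $\beta$ is regular, with $I\preceq\bar P\preceq X$. We use this twice.

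First take $X=2\sum_{k\ge0}(L^k)^\top L^k$. As $\beta\to0$ we have $G(X)\to H/2$ and $\mathcal R(X)\to I+L^\top XL=X-I$. Hence (3) holds for all small $\beta$. The bounds $I\preceq\bar P\preceq X$ and $G(\bar P)\succeq G(X)$ keep $\bar K$ bounded, so $\frac\beta2\bar K^\top H\bar K\to0$. This proves $\beta_0>0$ and $\beta_1>0$.

Next let $\beta<\beta_0$. Then $G(\bar P)\succ0$, and by continuity $\bar P=\mathcal R(\bar P)\succeq I+L^\top\bar PL$. Iterating this inequality and using $L^k\to0$ gives $\bar P\succeq I$. So (3) holds with $X=\bar P$. ∎

### A.3 Gaussian and deterministic optimal attacks

*Proof of Theorem 1.* By Proposition 2, $\beta^\star>0$, identity (2) applies, and $0\prec2G_t\prec H$. The last inequality gives $V_t\succ0$.

*(i)* Under the stated attack, $v_t=\bar u_t+\xi_t$ is conditionally Gaussian with mean $\beta K_tx_t$ and covariance $V_t+H^{-1}=(2G_t)^{-1}$. Every divergence in (2) vanishes. By Gibbs' inequality the attack is optimal among all attacks, and $J_g^\star=\frac1T\sum_tc_t$. Any other minimizer also has $q_t=q_t^\star$ almost surely. This determines the conditional law of $\bar u_t$, because the characteristic function of $\xi_t$ has no zeros.

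*(ii)* Under a deterministic attack, $q_t$ is the density of $\mathcal N(\bar u_t,H^{-1})$. Its entropy does not depend on $\bar u_t$, and $-\ln q_t^\star(v)=|v-\theta_t|^2_{G_t}+\text{const}$. Since $\xi_t$ is centered,

$$
\mathrm{KL}(q_t,q_t^\star)=|\bar u_t-\theta_t|^2_{G_t}+\delta_t,\qquad
\delta_t=\mathrm{KL}\big(\mathcal N(0,H^{-1}),\mathcal N(0,(2G_t)^{-1})\big).
$$

The constant $\delta_t$ is finite, and it is positive because the two covariances differ. By (2), the optimum is $\bar u_t=\theta_t$, and

$$
J_d^\star=J_g^\star+\frac1T\sum_{t=0}^{T-1}\delta_t>J_g^\star .
$$

*(iii)* We have $G_t=B^\top F_tB$. For invertible $B$ this gives

$$
K_t=B^{-1}F_t^{-1}P_{t+1}L,\qquad BV_tB^\top=(2F_t)^{-1}-\Sigma,\qquad P_t=I+L^\top P_{t+1}(I+\beta F_t^{-1}P_{t+1})L .
$$

The claims about $\bar P$ follow in the same way from $G(\bar P)=B^\top\bar FB$. Finally, $F_t+\beta P_{t+1}=\frac12\Sigma^{-1}$ gives

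$$
I+\beta F_t^{-1}P_{t+1}=(2\Sigma F_t)^{-1}=(I-2\beta\Sigma P_{t+1})^{-1}.
$$

This is the stated recursion. Multiplying the first equality on the right by $\Sigma$ gives $(2F_t)^{-1}-\Sigma=\beta F_t^{-1}P_{t+1}\Sigma$, which is the stated covariance. ∎

### A.4 Sharpness of the threshold

*Proof of Proposition 3.* Put $\rho=2\beta\gamma^2$. For a noiseless path write $\|x\|^2=\sum_{t=1}^T|x_t|^2$ and $\|v\|^2=\sum_{t=0}^{T-1}|v_t|_H^2$.

**Above the threshold.** Let $\rho>1$. Some path from $x_0=0$ has $\frac12\|v\|^2<\beta\|x\|^2$, and this persists at longer horizons if we append zero inputs. The attacks $\bar u_t=\lambda v_t$ and $\bar u_t\sim\mathcal N(\lambda v_t,I)$ each have

$$
TJ=\lambda^2\big(\tfrac12\|v\|^2-\beta\|x\|^2\big)+\text{const},
$$

which tends to $-\infty$ as $\lambda\to\infty$. By Theorem 1, it follows that $\beta_0\le1/(2\gamma^2)$.

**Below the threshold.** Let $\rho<1$. Suppose that $G_s,\dots,G_{T-1}\succ0$. Summing (1) along a path with $v_t=\beta K_tx_t$ for $t\ge s$ gives

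$$
\sum_{t=s}^{T-1}\big(\tfrac12|v_t|_H^2-\beta|x_{t+1}|^2\big)=-\beta|x_s|^2_{P_s-I}.\tag{4}
$$

For $s\ge1$, let this path be at rest until it receives the input $v_{s-1}=a$, so that $x_s=Ba$. By (4) and the definition of $\gamma$,

$$
|a|^2_{G_{s-1}}=\tfrac12\|v\|^2-\beta\|x\|^2\ge\tfrac12(1-\rho)|a|_H^2 .
$$

Downward induction from $s=T$ gives $G_t\succeq\frac12(1-\rho)H$ for all $t$ and $T$. As in A.2, the sequence $\mathcal R^k(I)$ is then nondecreasing.

Now take $s=0$ in (4), with $x_0$ arbitrary. Since $P_0\succeq I$, we get $\|v\|^2\le2\beta\|x\|^2$. With $C=\sum_{k\ge1}\|L^k\|$, linearity gives

$$
\|x\|\le C|x_0|+\gamma\|v\|\le C|x_0|+\sqrt\rho\,\|x\|.
$$

Hence $\|x\|\le C|x_0|/(1-\sqrt\rho)$ for every $T$. By (4), $|x_0|^2_{P_0-I}\le\|x\|^2$, so $P_0=\mathcal R^T(I)$ is bounded and converges. Its limit satisfies $G(\bar P)\succeq\frac12(1-\rho)H$. Thus $\beta$ is regular, and $\beta_0=1/(2\gamma^2)$.

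**The value $\beta_1$.** Keep $\rho<1$. For fixed $t$ we have $K_t\to\bar K$ as $T\to\infty$. The uniform bound on $\|x\|$ then shows that every path of $x_{t+1}=(L+\beta B\bar K)x_t$ is square summable, and so tends to zero. Along such a path, (1) with $P=\bar P$ reads

$$
|x_{t+1}|^2_{\bar P}-|x_t|^2_{\bar P}=x_t^\top\big(\tfrac\beta2\bar K^\top H\bar K-I\big)x_t .
$$

If the matrix on the right were positive definite, a path with $x_0\ne0$ could not tend to zero. Therefore $\beta_1\ge\beta_0$, and $\beta^\star=\beta_0$. ∎
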